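# Sharp dimension dependence of Piggyback-style methods for the differentiation of pixelwise denoising problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the guarantees of Bogensperger, Chambolle and Pock for "piggyback" differentiation depend on the number $n$ of pixels. We consider denoising with a quadratic data term, bounded data, and an analysis operator whose absolute row and column sums are at most one. The penalty is pixelwise, convex and Lipschitz, with an $\alpha$-Hölder second derivative bounded by $\kappa$. The quadratic loss and all errors are averaged over the pixels.

The solution can be computed to accuracy $\eta$ in $O(\sqrt\kappa\log(\kappa/\eta))$ iterations for every $n$. We show that the derivative of the loss is harder. Assume that $\kappa\ge100$, that $\eta$ is polynomially small in $\alpha/\kappa$, and that $n$ exceeds a polynomial in $\kappa\log(1/\eta)/\alpha$. For deterministic methods built from operator products, pixelwise maps and global sums, the worst-case complexity of the derivative has the exact order
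$$\sqrt\kappa\,\Big(\tfrac1\alpha\log\tfrac1\eta+\min\big\{\log n,\ \sqrt\kappa\log\tfrac1\eta\big\}\Big).$$
The piggyback algorithm attains this order. In particular, no such method is accelerated uniformly in $n$, even for two convolution filters of unrestricted width. We also find the critical Hölder exponent with which an error in the saddle point affects the derivative, uniformly in $n$. For $\alpha=1$ it drops below one exactly when $\kappa>8$.

**Key words.** Piggyback algorithm, saddle-point problems, lower complexity bounds, higher integrability, bilevel learning

**AMS subject classifications.** 90C31, 90C60, 90C47, 49M29, 94A08

**1. Introduction.** In [2], Bogensperger, Chambolle and Pock analysed a method for differentiating, with respect to $K$, a loss evaluated at the solution of
$$\min_x\max_y\ \langle Kx,y\rangle+g(x)-f^*(y).$$
The method comes from [6] and follows the piggyback idea of [11]. It runs the primal-dual algorithm of [5] together with a linearized copy that computes an adjoint state.

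Two convergence results are proved in [2], for strongly convex $g,f^*$ with $C^{2,\alpha}$ conjugates. The adjoint state converges linearly [2, Thm. 2.2]. If the saddle point is frozen at distance $\varepsilon$ from the true one, the limiting error in the gradient is $O(\varepsilon^\alpha)$ [2, Thm. 2.3]. The constants depend on all the data. The application in [2] is to images, where $f$ is a sum over filter responses and the loss is a mean over pixels. We ask what remains of the two results when the constants must not depend on the number $n$ of pixels.

The available quantitative analyses do not answer this question. Rates for iterative and implicit differentiation are given in [9, 16], and a posteriori bounds in [8] and, for the piggyback method, in [3]. They involve the Lipschitz constant of a Hessian in operator norm. For a pixelwise penalty in the mean square norm, this constant grows like $\sqrt n$, which adds a term $\sqrt\kappa\log n$ to the iteration count of an accelerated method. The nonsmooth theories [4, 10] relax the regularity, but their constants again depend on the instance. One might suspect that the extra term is an artefact, since the saddle point itself is computed at a rate independent of $n$.

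On the side of lower bounds, the classical chain constructions give $\sqrt\kappa\log(1/\eta)$ for computing a minimizer [18, 21]. Bounds such as [14, 20] concern the cost of solving an entire bilevel problem. We know of no earlier result that separates, through the dependence on $n$, the cost of solving a pixelwise problem from the cost of differentiating it.

We prove that the term $\sqrt\kappa\log n$ is necessary until it reaches $\kappa\log(1/\eta)$, and that it then stops growing (Theorems 2.2 and 2.3). The lower bound holds for the deterministic methods and the parameter range specified in Section 2. The upper bound is attained by the unmodified piggyback algorithm. We also show that, uniformly in $n$, the critical exponent in [2, Thm. 2.3] is $\min\{\alpha,\beta(\kappa)\}$, for an explicit $\beta(\kappa)$ of order $\kappa^{-1/2}$ (Theorem 2.1). For $\alpha=1$, all the examples use the smoothed absolute value of [2, (7.3)].

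The mechanism is that the adjoint state can concentrate, even when its source is bounded. The derivative then depends on the curvature of the penalty at very few coefficients, which a solver that is accurate in mean square need not have found.

Several ingredients have well-known ancestors. Higher integrability, and its failure through radial examples, go back to Meyers [17]. The constant $M_q$ below comes from the theory of the numerical index [15]. That a convolution can have spectrum not seen by its symbol is a Wiener–Pitt phenomenon [13, 19]. We also use Stein's random translations [22] and a symmetry argument in the spirit of Angluin [1].

Section 2 contains the setting and the three theorems, and Section 3 comments on filters of bounded support. Section 4 collects preliminary results. The theorems are proved in Sections 5, 6 and 7.

**2. Derivatives of pixelwise problems.** On both $\mathbb R^n$ and $\mathbb R^m$ we divide sums by the number $n$ of pixels:
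$$\langle u,u'\rangle=\frac1n\sum_iu_iu_i',\qquad \|u\|_q^q=\frac1n\sum_i|u_i|^q,\qquad \|u\|=\|u\|_2,\qquad |E|=\frac{\#E}{n}.$$
For $K\in\mathbb R^{m\times n}$, let $[K]$ be the largest of its absolute row and column sums. By Schur's test, $[K]\le1$ implies that $K$ and $K^*$ have norm at most one for every $\|\cdot\|_q$. For a bank of convolution filters, $[K]$ is the sum of the absolute values of all the taps.

We consider the model of [2, §7.2], with unit weight on the data term:
$$\min_{x\in\mathbb R^n}\ \frac12\|x-z\|^2+\frac1n\sum_{i=1}^m\phi((Kx)_i).\tag{$\mathcal P$}$$
Let $x_K$ be its solution and $\mathcal L(K)=\frac12\|x_K-t\|^2$ the loss for a target $t$. We wish to compute the derivative $G$ of $\mathcal L$ at $K$ in a direction $L\in\mathbb R^{m\times n}$.

Fix $\kappa>1$ and $\alpha\in(0,1]$, and put $\nu=\kappa^{-1/2}$. A problem is *admissible* if $[K],[L]\le1$, if $\|z\|_\infty,\|t\|_\infty\le1$, and if $\phi$ is even and $C^2$ with
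$$|\phi'|\le1,\qquad 0\le\phi''\le\kappa,\qquad |\phi''(a)-\phi''(a')|\le\kappa\,(\kappa|a-a'|)^\alpha.\tag{2.1}$$
Our examples use the even function $\psi$ defined, up to a constant, by
$$\psi''(a)=\kappa\,\big(1-|\kappa a/2|^\alpha\big)_+ .\tag{2.2}$$
It satisfies (2.1), since $\psi'(\infty)=2\alpha/(1+\alpha)$. For $\alpha=1$ it is the function [2, (7.3)] with smoothing parameter $2/\kappa$.

The saddle point $(x,y)$ associated with $(\mathcal P)$ is characterized by
$$x+K^*y=z,\qquad y=\phi'(v),\qquad v=Kx.\tag{2.3}$$
In particular $\|y\|_\infty\le1$, $\|x\|_\infty\le2$ and $\|y\|\le2\kappa$. For a diagonal matrix $H\ge 0$ we write $A_H=I+K^*HK$. With $H=\operatorname{diag}\phi''(v)$, the implicit function theorem gives, as in [2, (2.2)],
$$G=\langle y,LX\rangle+\langle Y,Lx\rangle,\qquad X=A_H^{-1}(t-x),\qquad Y=HKX.\tag{2.4}$$

*Piggyback algorithm.* We use the step sizes $\tau=\nu$, $\sigma=1/\nu$ allowed in [2], and the extrapolation parameter $1$ of [2, Algorithm 1]. All variables start at zero. After the proximal maps are written out, one iteration reads
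$$\begin{aligned}
(1+\nu)x^{k+1}&=x^k-\nu(K^*y^k-z),\\
(1+\nu)X^{k+1}&=X^k-\nu(K^*Y^k+x^k-t),\\
v^{k+1}+\nu y^{k+1}&=\nu y^k+K(2x^{k+1}-x^k),& y^{k+1}&=\phi'(v^{k+1}),\\
W^{k+1}+\nu Y^{k+1}&=\nu Y^k+K(2X^{k+1}-X^k),& Y^{k+1}&=\phi''(v^{k+1})W^{k+1}.
\end{aligned}\tag{2.5}$$
The output is $G^k=\langle y^k,LX^k\rangle+\langle Y^k,Lx^k\rangle$.

The variant in [2, Thm. 2.3] freezes an approximation $(\tilde x,\tilde y)$ of the saddle point. Define $\tilde v$ by $\tilde v+\nu\phi'(\tilde v)=K\tilde x+\nu\tilde y$, and let $\tilde H=\operatorname{diag}\phi''(\tilde v)$. The output of the variant converges to
$$\tilde G=\langle\tilde y,L\tilde X\rangle+\langle\tilde HK\tilde X,L\tilde x\rangle,\qquad \tilde X=A_{\tilde H}^{-1}(t-\tilde x).\tag{2.6}$$
Let $\mathcal E(\varepsilon)$ be the supremum of $|\tilde G-G|$ over admissible problems of all sizes and all approximations with $\|\tilde x-x\|+\|\tilde y-y\|\le\varepsilon$.

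For $q\ge2$ let
$$M_q=\max_{0\le s\le1}\frac{s-s^{q-1}}{1+s^q}.$$
This function of $q$ is continuous and increases strictly from $0$ to $1$. We define $p=p(\kappa)>2$ and $\beta(\kappa)$ by
$$M_p=\frac1{\sqrt\kappa},\qquad \beta(\kappa)=2-\frac4p.\tag{2.7}$$

**Theorem 2.1.** *Let $\kappa>1$ and $0<\beta\le\alpha$ with $\beta<\beta(\kappa)$. There are $c,C>0$, depending only on $\kappa,\alpha,\beta$, such that*
$$c\,\varepsilon^{\min\{\alpha,\beta(\kappa)\}}\le\mathcal E(\varepsilon)\le C\varepsilon^\beta\qquad(0<\varepsilon\le1).$$
*The lower bound already holds on periodic two-dimensional images, with $\phi=\psi$, with $K$ a single convolution filter and $L$ a shift.*

*Remark 1.* With $u=1/s-s$ one has $(s-s^3)/(1+s^4)=u/(u^2+2)$. Hence $M_4=1/\sqrt8$ and $\beta(8)=1$. For $\alpha=1$, the linear error bound of [2, Thm. 2.3] is therefore uniform in $n$ if $\kappa<8$, and is not if $\kappa>8$. We do not decide whether the upper bound holds at the endpoint $\beta=\beta(\kappa)$.

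As $q\downarrow2$, the ratio $M_q/(q-2)$ tends to $\max_s s\log(1/s)/(1+s^2)=0.331\ldots$ It follows that $\sqrt\kappa\,\beta(\kappa)\to3.01\ldots$ as $\kappa\to\infty$.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every admissible problem, the iterates (2.5) satisfy*
$$|G^k-G|\le C\kappa^C\Big(e^{-\alpha k/(12\sqrt\kappa)}+\min\big\{\sqrt n\,e^{-k/(12\sqrt\kappa)},\ e^{-k/(36\kappa)}\big\}\Big).$$

To state the converse we need a class of algorithms. A *pixelwise first-order method* is a deterministic program, which may be designed with full knowledge of $\phi,K,L$. It stores scalars and arrays in $\mathbb R^n$ or $\mathbb R^m$, starting from the arrays $z$ and $t$. It performs finitely many operations of three kinds:

1. a *round*, which applies $K,K^*,L,L^*$ to any number of stored arrays;
2. a pixelwise map, which creates an array whose $i$th entry is a function, the same for all $i$, of the $i$th entries of the stored arrays in the same space;
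3. a global sum, which stores the sum of the entries of an array.

The choice of each operation, the functions used, and the output may depend arbitrarily on the stored scalars. Only rounds are counted.

Computing $G^k$ takes $2k+1$ rounds. The class also contains backpropagation through gradient or primal-dual iterations, finite differences, and implicit differentiation by conjugate gradients or limited-memory quasi-Newton methods. It does not contain direct solvers or Fourier preconditioners.

Let $\mathcal N(\eta,n)$ be the least $N$ with the following property: for all admissible $\phi,K,L$ with at most $n$ pixels, some method with at most $N$ rounds computes $G$ to within $\eta$ for all admissible $z,t$. We allow $n=\infty$, meaning that the size is unrestricted.

**Theorem 2.3.** *There are absolute constants $c,C,C_0>0$ with the following property. Let $\kappa\ge100$, $0<\eta\le(\alpha/\kappa)^{C_0}$, $\Lambda=\log(1/\eta)$ and $(\kappa\Lambda/\alpha)^{C_0}\le n\le\infty$. Then*
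$$c\ \le\ \frac{\mathcal N(\eta,n)}{\sqrt\kappa\,\big(\Lambda/\alpha+\min\{\log n,\sqrt\kappa\,\Lambda\}\big)}\ \le\ C.$$
*The upper bound is attained by (2.5), and the lower bound holds with $\phi=\psi$. For $n=\infty$, the lower bound already holds when $K$ and $L$ are pairs of convolution filters on periodic two-dimensional images.*

*Remark 2.* Take $\alpha=1$ and $\kappa\ge100$. If a method has error at most $C(\kappa)\rho^k$ after $k$ rounds, for all $n$, then Theorem 2.3 forces $1-\rho=O(1/\kappa)$. This is the rate of gradient descent without acceleration. The statement is about the worst case: acceleration is lost entirely only when $\log n$ is of order $\sqrt\kappa\,\Lambda$ or more. Below that size, the price is the additive term $\sqrt\kappa\log n$.

**3. Filters of bounded support.** The filters in our examples become wider as the image grows, and this is unavoidable. Suppose the pixels form a periodic two-dimensional grid, and each row of $K$ involves only the pixels of one $w\times w$ square. We use the usual argument for inverses of band matrices [7].

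The matrix $Q=I-A_H/(1+\kappa)$ has Euclidean norm at most $\kappa/(1+\kappa)$. Each row of $Q^j$ has at most $(2jw+1)^2$ nonzero entries. The Neumann series and the Cauchy–Schwarz inequality give
$$\|A_H^{-1}\|_{\infty\to\infty}\le\frac1{1+\kappa}\sum_{j\ge0}(2jw+1)\Big(\frac\kappa{1+\kappa}\Big)^j=1+2w\kappa .$$
Thus $\|KX\|_\infty\le3(1+2w\kappa)$. By estimate (6.2) below with $q=\infty$, the factor $\sqrt n$ in Theorem 2.2 can be replaced with $w$. A fixed filter bank therefore keeps the accelerated rate on arbitrarily large images.

**4. Adjoint equation, convolution operators.** This section prepares the tools for both the upper and the lower bounds.

**4.1. Two estimates for the adjoint equation.**

**Lemma 4.1.** *Let $[K]\le1$, let $H$ be diagonal with $0\le H\le\kappa$, and let $2\le q<p(\kappa)$. Then*
$$\|A_H^{-1}b\|_q\le\frac{\|b\|_q}{1-\sqrt\kappa M_q}.$$

*Proof.* Let $X=A_H^{-1}b$ and $Z=\nu HKX$, and write $a^{\#}=|a|^{q-2}a$. We have
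$$X+\sqrt\kappa K^*Z=b,\qquad |Z_i|^q\le\sqrt\kappa\,(KX)_iZ_i^\#,$$
where the inequality follows from $0\le H\le\kappa$. Test the equation with $X^\#$ and add the inequalities:
$$\|X\|_q^q+\|Z\|_q^q\le\langle b,X^\#\rangle+\frac{\sqrt\kappa}n\sum_{i,j}K_{ij}\big(X_jZ_i^\#-Z_iX_j^\#\big).$$
By homogeneity, $|X_jZ_i^\#-Z_iX_j^\#|\le M_q(|X_j|^q+|Z_i|^q)$. Since $[K]\le1$, the last term is at most $\sqrt\kappa M_q(\|X\|_q^q+\|Z\|_q^q)$. We absorb it on the left and use $\langle b,X^\#\rangle\le\|b\|_q\|X\|_q^{q-1}$. ∎

The second estimate concerns symmetric positive definite matrices $A,A_0$. Let $X_0=A_0^{-1}b$. From $\langle A^{-1}b,b\rangle\ge2\langle b,X_0\rangle-\langle AX_0,X_0\rangle$ we get
$$\langle A^{-1}b,b\rangle-\langle A_0^{-1}b,b\rangle\ge\langle(A_0-A)X_0,X_0\rangle.\tag{4.1}$$

**4.2. A filter with a tridiagonal part.** On $\Gamma=\mathbb Z_4^D$, with unit vectors $e_j$, define
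$$Bu(i)=\frac1{2D}\sum_{j=1}^D\big(u(i+e_j)-u(i-e_j)\big).$$
Then $B^*=-B$ and $[B]=1$. Let $\Gamma_s$ be the set of points with exactly $s$ odd coordinates. Its density is $\pi_s=2^{-D}\binom Ds$.

Put $\chi(i)=\prod_j\chi_0(i_j)$, where $\chi_0$ takes the values $1,1,-1,-1$ at $0,1,2,3$. If $u=U_s\chi$ on each $\Gamma_s$, then
$$Bu=\Big(\frac{D-s}DU_{s+1}-\frac sDU_{s-1}\Big)\chi\quad\text{on }\Gamma_s.$$
The arrays $\omega_s=\pi_s^{-1/2}\chi1_{\Gamma_s}$ are orthonormal, and this formula becomes
$$B\omega_s=a_s\omega_{s-1}-a_{s+1}\omega_{s+1},\qquad a_s=\frac{\sqrt{s(D+1-s)}}D.\tag{4.2}$$

**4.3. Passing to periodic images.** We build the examples on groups $\mathbb Z_4^d\times\mathbb Z_R$, whose last coordinate we call the *row*. They are transferred to two-dimensional images as follows.

Choose distinct primes $q_1,\dots,q_d$, so that $\prod_j\mathbb Z_{q_j}$ is a cyclic group $\mathbb Z_M$. For an array $u$, set $\hat u(i,r)=u(i\bmod4,r)$ for $0\le i_j<q_j$. For a filter bank $K$, fix a representative in $\mathbb Z^d\times\mathbb Z_R$ of the position of each tap. This defines a filter bank $\hat K$ on $\mathbb Z_M\times\mathbb Z_R$, with $[\hat K]\le[K]$ and the same extent in the row variable.

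**Lemma 4.2.** *Let $\min_jq_j\to\infty$. Then $\langle\hat u,\hat u'\rangle\to\langle u,u'\rangle$ for all arrays $u,u'$. If $H\ge0$ is diagonal and $X=A_H^{-1}b$, then*
$$\|(I+\hat K^*\hat H\hat K)^{-1}\hat b-\hat X\|\to0,\qquad \|\hat K\hat X-\widehat{KX}\|\to0.$$
*For an admissible problem whose $K$ and $L$ are filter banks, the derivative for $(\phi,\hat K,\hat L,\hat z,\hat t)$ tends to $G$.*

*Proof.* The residues modulo $4$ become equidistributed, which gives the first claim. The transfer commutes with pixelwise maps. It also commutes with the filters and their adjoints, except near the boundary of the box, on a set whose density tends to zero. All the transferred arrays are bounded independently of the $q_j$.

Hence $\hat X$ solves the transferred linear equation up to a residual of norm $o(1)$. The inverse has norm at most one, which gives the second claim.

Likewise, $\hat x$ solves the transferred equation (2.3) up to $o(1)$. The map $x\mapsto x+\hat K^*\phi'(\hat Kx)$ is $1$-strongly monotone, so the true solution is within $o(1)$ of $\hat x$. By (2.1), the true dual variable and the diagonal of the true Hessian are then within $o(1)$, in $\|\cdot\|$, of the transferred ones. The bounded array $\hat X$ therefore solves the true adjoint equation up to $o(1)$, and we can pass to the limit in (2.4). ∎

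**5. Proof of Theorem 2.1.** We begin by showing that the exponent $p(\kappa)$ in Lemma 4.1 cannot be raised, even for one filter, a constant Hessian and a bounded source.

**Lemma 5.1.** *There is $r=r(\kappa)>1$ with the following property. For every odd $J\ge1$ there are a filter $B$ on a cyclic group with $[B]\le1$, an array $b$ with entries $\pm1$, and a set $E$, such that*
$$|E|<3r^{-J},\qquad \big\|1_E\,B(I+\kappa B^*B)^{-1}b\big\|>\frac{r^{-J(1/2-1/p)}}{6\kappa}.$$

*Proof.* By Lemma 4.2 it is enough to work on $\mathbb Z_4^D$, with the filter of Section 4.2. Let $s_*\in(0,1)$ attain the maximum in $M_p$, and set
$$r=s_*^{-p},\qquad a=\frac{\sqrt r}{1+r},\qquad \lambda=s_*^{p/2-1}=r^{-(1/2-1/p)}.$$
Then $a(\lambda^{-1}-\lambda)=M_p=\nu$. Consequently the equation
$$w_j+\sqrt\kappa\,a\,(w_{j+1}-w_{j-1})=\delta_{j0}\qquad(j\in\mathbb Z)$$
has the square summable solution $w_j=w_0\lambda^j$, $w_{-j}=w_0(-\lambda)^j$ for $j\ge0$. Here $w_0=(1+2a\lambda\sqrt\kappa)^{-1}>\nu/2$.

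Let $s_0=\lfloor D/(1+r)\rfloor$ and let $D\to\infty$. For fixed $j$ we have $a_{s_0+j}\to a$ and $\pi_{s_0+j}/\pi_{s_0}\to r^j$. By (4.2) and dominated convergence,
$$\Big\|(I+\sqrt\kappa B)\sum_{0\le s_0+j\le D}w_j\omega_{s_0+j}-\omega_{s_0}\Big\|\to0.$$
The inverse of $I+\sqrt\kappa B$ has norm at most one. It equals $(I+\kappa B^*B)^{-1}-\sqrt\kappa S$, where $S=B(I+\kappa B^*B)^{-1}$. The first of these two terms preserves the parity of $s$. Since $J$ is odd, for large $D$ we obtain
$$g:=|\langle S\omega_{s_0},\omega_{s_0+J}\rangle|>\frac{\lambda^J}{2\kappa}.$$

Put $\pi=\pi_{s_0+J}$. The array $S\omega_{s_0}$ lies in the span of the $\omega_s$, so its modulus is $g/\sqrt\pi$ everywhere on $\Gamma_{s_0+J}$.

We now fill the group with translates. Let $N=\lceil1/\pi\rceil\le2/\pi$. Let $u$ be a sum of $N$ copies of $\omega_{s_0}$, with independent uniform translations and independent random signs. Then $\mathbb E\|u\|\le\sqrt N$.

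A given point lies in one of the corresponding translates of $\Gamma_{s_0+J}$ with probability at least $1-1/e>1/2$. Also, $\mathbb E|\sum_l\pm c_l|\ge\max_l|c_l|$ for any numbers $c_l$. Since $S$ is a convolution,
$$\mathbb E\|Su\|_1\ge\frac g{2\sqrt\pi}>\frac g3\sqrt N.$$
Choose a realization with $\|Su\|_1>(g/3)\|u\|$. Let $E$ be the support of $u$ and $b$ the sign of $Su$, with $b=1$ where $Su=0$. Since $S^*=-S$,
$$\frac g3\|u\|<\langle b,Su\rangle=-\langle Sb,u\rangle\le\|1_ESb\|\,\|u\|.$$
Finally, $|E|\le2\pi_{s_0}/\pi<3r^{-J}$ for large $D$. ∎

*Proof of Theorem 2.1.* We start with the upper bound. Replacing $(\tilde x,\tilde y)$ with $(x,y)$ in (2.6), while keeping $\tilde H$, changes $\tilde G$ by at most $C(\kappa)\varepsilon$. We make this replacement.

The derivatives of $x$ and $v$ in the direction $L$ are
$$\xi=-A_H^{-1}(L^*y+K^*HLx),\qquad V=K\xi+Lx,$$
and $G=\langle x-t,\xi\rangle$. Substituting $L^*y=-\xi-K^*HV$ and $Lx=V-K\xi$ in (2.6) gives
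$$\tilde G-G=\langle(\tilde H-H)K\tilde X,V\rangle.$$
Let $q=4/(2-\beta)$, so that $2<q<p$ and $\beta/2+2/q=1$. Lemma 4.1 bounds $\|K\tilde X\|_q$ and $\|V\|_q$ in terms of $\kappa$ and $\beta$. By (2.1) and $\beta\le\alpha$, we have $|\tilde H-H|\le\kappa(\kappa|\tilde v-v|)^\beta$ entrywise. Since $\|\tilde v-v\|\le\varepsilon$, Hölder's inequality gives the upper bound.

For the lower bound, take $B,b,E$ on $\mathbb Z_M$ from Lemma 5.1. On $\mathbb Z_M\times\mathbb Z_3$, let $K$ act as $B$ on each row, and let $L$ move each row to the next one. Let $\phi=\psi$.

Set $x=Bb/(1+\kappa)$ on row $-1$ and $x=0$ on rows $0$ and $1$. Define $y$ and $z$ by (2.3). Let $t=b$ on row $0$ and $t=x$ elsewhere. Since $|\psi'(a)|\le\kappa|a|$, this problem is admissible.

For $0<\delta\le1$ put $v_0=2\delta/\kappa$, and take
$$\tilde x=x,\qquad \tilde y=y+\big(v_0/\nu+\psi'(v_0)\big)1_{E\times\{0\}}.$$
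Then $\|\tilde y-y\|\le4\delta r^{-J/2}$. On row $0$ we have $H=\kappa$ and $\tilde H=\kappa-\kappa\delta^\alpha1_E$.

The arrays $X$ and $\tilde X$ are supported on row $0$, while $y$ and $\tilde y$ vanish on row $1$. The first terms in (2.4) and (2.6) are therefore zero. With scalar products taken on $\mathbb Z_M$,
$$\tilde G=\frac{\langle\tilde HB\tilde X,Bb\rangle}{3(1+\kappa)}=\frac{\langle b-\tilde X,b\rangle}{3(1+\kappa)},\qquad G=\frac{\langle b-X,b\rangle}{3(1+\kappa)}.$$
Inequality (4.1) yields $G-\tilde G\ge\frac16\delta^\alpha\|1_EBX\|^2$. By Lemma 5.1,
$$\mathcal E\big(4\delta r^{-J/2}\big)\ge\frac{\delta^\alpha\,(r^{-J/2})^{\beta(\kappa)}}{216\,\kappa^2}.$$
The function $\mathcal E$ is nondecreasing. Taking $\delta=1$ and varying $J$ gives $\mathcal E(\varepsilon)\ge c\varepsilon^{\beta(\kappa)}$. Taking $J=1$ and varying $\delta$ gives $\mathcal E(\varepsilon)\ge c\varepsilon^\alpha$. ∎

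**6. Error analysis of the Piggyback algorithm.** As in [2], we treat the adjoint iteration as an inexact primal-dual algorithm. The difference lies in how the errors are estimated. In this section, $a\lesssim b$ means $a\le C\kappa^Cb$ with $C$ absolute.

**6.1. An inexact contraction estimate.** The following lemma is standard, and rests on the proximal point formulation of [12].

**Lemma 6.1.** *Let $[K]\le1$. Suppose that $u^k=(a^k,c^k)$ and $r^k=(r_1^k,r_2^k)$ satisfy*
$$(1+\nu)a^{k+1}=a^k-K^*c^k+r_1^k,\qquad c^{k+1}+w^{k+1}=c^k+K(2a^{k+1}-a^k)+r_2^k,$$
*with $\langle w^{k+1},c^{k+1}\rangle\ge\nu\|c^{k+1}\|^2$. Then*
$$\|u^k\|^2\le3\sqrt\kappa\,e^{-\nu k/3}\|u^0\|^2+\kappa\sum_{j<k}e^{-\nu(k-1-j)/3}\|r^j\|^2.$$

*Proof.* Let $\mathcal M(a,c)=(a-K^*c,\,c-Ka)$, so that $0\le\mathcal M\le2I$. The equations read
$$\mathcal M(u^{k+1}-u^k)+\big(\nu a^{k+1}+K^*c^{k+1},\ w^{k+1}-Ka^{k+1}\big)=r^k.$$
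Set $\Delta_k=\langle\mathcal Mu^k,u^k\rangle+\nu\|u^k\|^2$. Testing with $2u^{k+1}$ and using Young's inequality gives
$$\Delta_{k+1}\le\langle\mathcal Mu^k,u^k\rangle+\frac{\|r^k\|^2}\nu\le\frac{\Delta_k}{1+\nu/2}+\frac{\|r^k\|^2}\nu.$$
We iterate, using $1+\nu/2\ge e^{\nu/3}$ and $\nu\|u^k\|^2\le\Delta_k\le3\|u^k\|^2$. ∎

**6.2. Proof of Theorem 2.2.** We first apply Lemma 6.1 with $u^k=(x^k-x,\nu(y^k-y))$, $w^k=v^k-v$ and $r^k=0$. The condition on $w^k$ holds because $0\le\phi''\le\kappa$. Together with the third line of (2.5), this gives
$$\|x^k-x\|+\|y^k-y\|+\|v^k-v\|\lesssim e^{-\nu k/6}.\tag{6.1}$$

Next let $W=KX$, $H^k=\operatorname{diag}\phi''(v^k)$ and $d^k=(H^k-H)W$. Let $E_k$ be the set where $\kappa|v^k-v|>e^{-\nu k/12}$. By (6.1) and Chebyshev's inequality, $|E_k|^{1/2}\lesssim e^{-\nu k/12}$. We use (2.1) outside $E_k$ and Hölder's inequality on $E_k$. For every $q\in(2,\infty]$ this gives
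$$\|d^k\|\lesssim\vartheta_k:=e^{-\alpha\nu k/12}+\|W\|_q\,e^{-(1-2/q)\nu k/12}.$$

Since $Y^k-Y-d^k=H^k(W^k-W)$, Lemma 6.1 also applies to
$$u^k=\big(X^k-X,\ \nu(Y^k-Y-d^k)\big),\qquad w^k=W^k-W,$$
with errors $r^k=\nu\,(x-x^k-K^*d^k,\ d^k-d^{k+1})$. We have $\|r^k\|\lesssim\vartheta_k$, and both decay exponents in $\vartheta_k$ are at most $\nu/12$. Summing the geometric series gives $\|X^k-X\|+\|Y^k-Y\|\lesssim\vartheta_k$. With (6.1) and (2.4), we conclude that
$$|G^k-G|\lesssim e^{-\alpha\nu k/12}+\|KX\|_q\,e^{-(1-2/q)\nu k/12}.\tag{6.2}$$

For $q=\infty$ we use $\|KX\|_\infty\le\sqrt n\,\|KX\|\le3\sqrt n$.

For $q=2+\nu$ we use $s-s^{q-1}\le\nu s\log(1/s)\le\nu/e$. Thus $\sqrt\kappa M_q\le1/2$, and Lemma 4.1 gives $\|KX\|_q\le6$. Moreover $1-2/q\ge\nu/3$. These two choices of $q$ prove the theorem. ∎

**7. Lower bound on the complexity.** We construct two problems that differ only in their targets and that no fast method can tell apart.

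**Proposition 7.1.** *Let $\kappa\ge100$, let $\ell,J\ge1$ be integers, and let $D=4J-2$. There are two admissible problems $(\psi,K,L,z,t^\pm)$ on $\mathbb Z_4^{D+2}\times\mathbb Z_{4\ell}$, with $K$ and $L$ pairs of filters, whose derivatives satisfy*
$$|G^+-G^-|\ge\frac{\rho^\alpha e^{-48\nu D}}{10^5\kappa^4D^3\ell},\qquad \rho=\min\{1,\ 2^{D/2}e^{-24\nu\ell}\}.\tag{7.1}$$
*Every pixelwise first-order method with fewer than $\ell/2$ rounds returns the same output on both. This last property persists under the transfer of Section 4.3.*

The construction is a chain. Its first part climbs from the tiny layer $\Gamma_0$ to the central layer of $\Gamma$, where the adjoint source sits. Its second part runs through $\ell$ rows. A datum at the far end changes the curvature on $\Gamma_0$, where the adjoint state concentrates.

**7.1. The chain.** A pixel has four coordinates: a point of $\Gamma=\mathbb Z_4^D$, a *page* in $\mathbb Z_4$, a *phase* in $\mathbb Z_4$, and a row $r\in\mathbb Z_{4\ell}$. An array is *plain* if it does not depend on the phase. Let $T$ be the shift by $2\ell$ rows, and let $h=D/2=2J-1$. Note that $\pi_h\ge1/(2D)$.

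Define $F=(F_1,F_2)$ by
$$F_1=\tfrac14B,\qquad F_2u(r)=\tfrac18\big(u(r+1)-u(r)\big).$$
We introduce plain arrays supported on page $0$, the nodes $\mathsf n_j\in\mathbb R^n$ and the links $\mathsf l_j\in\mathbb R^{2n}$:

- for $1\le j\le J$, the node $\mathsf n_j$ is $\omega_{2j-1}$ on row $0$;
- for $1\le r\le\ell$, the node $\mathsf n_{J+r}$ is $\omega_h$ on row $r$;
- for $0\le j<J$, the link $\mathsf l_j$ is $\omega_{2j}$ on row $0$ of the first channel;
- for $0\le r<\ell$, the link $\mathsf l_{J+r}$ is $\omega_h$ on row $r$ of the second channel.

Each has squared norm $1/(16\ell)$. Let $\Omega=(\Omega_1,\Omega_2)$ be the union of the supports of all $\mathsf l_j$ and $T\mathsf l_j$, split by channel. By (4.2),
$$1_\Omega F\sum_jw_j\mathsf n_j=\sum_jd_j\mathsf l_j,\qquad d_j=\gamma_jw_{j+1}-\gamma_j'w_j,\qquad F^*\mathsf l_j=\gamma_j\mathsf n_{j+1}-\gamma_j'\mathsf n_j.\tag{7.2}$$
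Here $(\gamma_j,\gamma_j')=\frac14(a_{2j+1},a_{2j})$ for $j<J$, and $(\gamma_j,\gamma_j')=(\frac18,\frac18)$ for $j\ge J$. In particular $\gamma_0'=0$ and $\gamma_0=1/(4\sqrt D)$.

The $a_s$ increase for $s\le h$. Hence $\gamma_j'\le\gamma_j$ for all $j$, and $\gamma_{j-1}\le\gamma_j'$ for $j\ne J$, while $\gamma_{J-1}\le\sqrt2\gamma_J'$. For $s\le h$ we also have $a_s^2\ge s/(2D)$, so that
$$\sum_{s=1}^h\frac1{a_s}\le2D.\tag{7.3}$$

**Lemma 7.2.** *Define $v_0>0$ by $\kappa v_0/2=2^{-1/\alpha}\rho\,e^{-16\nu D}/(16\sqrt\kappa D)$. There is $u_0$ in the span of the nodes such that $\|u_0\|_\infty\le1/\kappa$, such that $|Fu_0|=v_0$ on the support of $\mathsf l_0$, and such that*
$$\zeta:=u_0+F^*\big(1_\Omega\psi'(Fu_0)\big)$$
*is supported on row $\ell$, with $\|\zeta\|_\infty\le1/10$.*

*Proof.* Write $u_0=\sum w_j\mathsf n_j$, and let $\varpi_j$ be the density of the layer that carries $\mathsf l_j$. Since $\psi'$ is odd,
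$$\psi'(d_j\mathsf l_j)=f_j\mathsf l_j,\qquad f_j=\sqrt{\varpi_j}\,\psi'(d_j/\sqrt{\varpi_j}).\tag{7.4}$$
By (7.2), $\zeta$ is a multiple of the last node provided that, for $1\le j<J+\ell$,
$$f_j=\frac{w_j+\gamma_{j-1}f_{j-1}}{\gamma_j'},\qquad w_{j+1}=\frac{d_j+\gamma_j'w_j}{\gamma_j}.\tag{7.5}$$
We solve this recursion forward, from $d_0=2^{-D/2}v_0$ and $w_1=d_0/\gamma_0$. All its terms are positive.

We have $\psi''\ge\kappa/2$ on $[0,2^{1-1/\alpha}/\kappa]$. So whenever
$$f_j/\sqrt{\varpi_j}\le2^{-1/\alpha},\tag{7.6}$$
relation (7.4) can be solved for $d_j$, and $d_j\le2f_j/\kappa$.

Let $\mu_j=\max\{w_{j+1},\nu f_j\}$. Then $\mu_0\le4\sqrt{\kappa D}\,d_0$. As long as (7.6) holds, (7.5) gives
$$\nu f_j\le\theta_je^{\nu/\gamma_j'}\mu_{j-1},\qquad \mu_j\le\theta_je^{\nu/\gamma_j'+2\nu/\gamma_j}\mu_{j-1},$$
where $\theta_J=\sqrt2$ and $\theta_j=1$ otherwise. Using (7.3), we find
$$\mu_j\le4\sqrt{\kappa D}\,e^{16\nu D}d_0\quad(j<J),\qquad \mu_j\le4\sqrt{2\kappa D}\,e^{16\nu D+24\nu\ell}d_0\quad(j\ge J).\tag{7.7}$$

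The layers carrying $\mathsf l_j$ and $\mathsf n_{j+1}$ have density at least $2^{-D}$ if $j<J$, and at least $1/(2D)$ if $j\ge J$. In both cases,
$$\|w_{j+1}\mathsf n_{j+1}\|_\infty,\ \|\nu f_j\mathsf l_j\|_\infty\le8\sqrt\kappa\,De^{16\nu D}v_0/\rho=2^{-1/\alpha}/\kappa .$$
The bound on $f_j$ uses (7.6) only at earlier indices, and it implies (7.6) at index $j$. So the recursion can be continued to the end.

Finally, $\zeta=(w_{J+\ell}+\frac18f_{J+\ell-1})\,\mathsf n_{J+\ell}$. Hence $\|\zeta\|_\infty\le1/\kappa+\nu/8\le1/10$. ∎

**7.2. Removing the mask.** Problem $(\mathcal P)$ has no mask $1_\Omega$. We produce one through the data, by pushing all other coefficients into the region where $\psi''=0$.

On the phase group, let $\epsilon_1=(1,-1,1,-1)$ and $\epsilon_2=(1,1,-1,-1)$. Let $P_0$ and $P_1$ be the orthogonal projections onto the constants and onto $\epsilon_1$, and let $P_2=I-P_0-P_1$. Each $P_a$ is a convolution with $[P_a]=1$, and $P_2\epsilon_2=\epsilon_2$. Let $U$ be the cyclic shift of pages that moves page $1$ to page $0$. We define
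$$K_a=F_aP_0+\tfrac14P_a\quad(a=1,2),\qquad K=(K_1,K_2),\qquad L=FUP_0.$$
Then $[K],[L]\le1$, and these filters reach at most one row away.

Let $b$ be the plain array equal to $\frac12\chi1_{\Gamma_h}$ on row $0$ of page $0$, that is, $b=\frac12\sqrt{\pi_h}\,\mathsf n_J$. Set
$$u_1=\frac2\kappa U^{-1}(b+Tb),\qquad u=u_0+u_1,\qquad \epsilon=1_{\Omega_1^c}\epsilon_1+1_{\Omega_2^c}\epsilon_2.$$
The array $u_1$ lives on page $1$, so $1_\Omega Fu_1=0$ and $\|u\|_\infty\le1/\kappa$. Our data are
$$z=\zeta+u_1+\Big(\frac{12}\kappa+\frac{\psi'(\infty)}4\Big)\epsilon,\qquad t^\pm=\pm(b-Tb).\tag{7.8}$$
They are admissible, since $\kappa\ge100$ and $\|\epsilon\|_\infty\le2$.

We claim that $x=u+(12/\kappa)\epsilon$ solves $(\mathcal P)$. Indeed,
$$K_ax=F_au+\frac3\kappa1_{\Omega_a^c}\epsilon_a,\qquad |F_au|\le\frac1{4\kappa}.$$
Outside $\Omega_a$, this coefficient has the sign of $\epsilon_a$ and modulus greater than $2/\kappa$. Therefore
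$$y_a=1_{\Omega_a}\psi'(F_au_0)+\psi'(\infty)1_{\Omega_a^c}\epsilon_a,\qquad H=1_\Omega\,\psi''(Fu_0).\tag{7.9}$$
Lemma 7.2 now gives $x+K^*y=z$, which proves the claim.

**7.3. The two derivatives.** By (2.4),
$$\tfrac12(G^+-G^-)=\langle y,LX\rangle+\langle HKX,Lx\rangle,\qquad X=A_H^{-1}(b-Tb).$$
On plain arrays, $A_H$ acts as $A=I+F^*HF$. So $X$ is plain and supported on page $0$. The array $LX$ is then plain and supported on page $-1$, where $y$ has zero mean in the phase. Hence the first term vanishes.

On page $0$ we have $Lx=(2/\kappa)F(b+Tb)$. Since $F^*HFX=b-Tb-X$ and $A$ is symmetric,
$$\tfrac12(G^+-G^-)=-\frac2\kappa\langle X,b+Tb\rangle=-\frac2\kappa\Big(\langle A^{-1}b,b\rangle-\langle A^{-1}Tb,Tb\rangle\Big).$$

Let $A_0=I+\kappa F^*1_\Omega F$, which commutes with $T$. By (7.9), $H=\kappa$ on the translated chain. Thus $A$ and $A_0$ agree on the span of the $T\mathsf n_j$, which they leave invariant. It follows that $\langle A^{-1}Tb,Tb\rangle=\langle A_0^{-1}b,b\rangle$.

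Write $X_0=A_0^{-1}b=\sum w_j^\circ\mathsf n_j$, and define $d_j^\circ$ from the $w_j^\circ$ as in (7.2). We have $H\le\kappa1_\Omega$ everywhere, and $\kappa-H=\kappa(\kappa v_0/2)^\alpha$ on the support of $\mathsf l_0$. Inequality (4.1) gives
$$|G^+-G^-|\ge\frac{(\kappa v_0/2)^\alpha\,(d_0^\circ)^2}{4\ell}.\tag{7.10}$$

It remains to bound $d_0^\circ$ from below. The source $b$ vanishes at the nodes $1,\dots,J-1$. So (7.5) holds at these nodes with $f_j^\circ=\kappa d_j^\circ$, and the proof of the first estimate in (7.7) gives
$$|w_J^\circ|\le4\sqrt{\kappa D}\,e^{16\nu D}|d_0^\circ|.$$
On the other hand, $\langle X_0,b\rangle\ge\|b\|^2/(1+\kappa)$ gives $w_J^\circ\ge\sqrt{\pi_h}/(4\kappa)$. Together with the definition of $v_0$, this yields
$$(d_0^\circ)^2\ge\frac{e^{-32\nu D}}{512\,\kappa^3D^2},\qquad (\kappa v_0/2)^\alpha\ge\frac{\rho^\alpha e^{-16\nu D}}{32\sqrt\kappa\,D}.$$
Inserting these bounds in (7.10) proves (7.1).

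**7.4. The two runs.** Let $R_k$ be the set of rows within distance $k$ of $\{0,2\ell\}$, and $R_k'$ the set of rows within distance $k$ of $\{\ell,3\ell\}$. Both are invariant under $T$, and they are disjoint when $2k<\ell$.

Run a method on the two problems. We claim that, as long as it has used $k<\ell/2$ rounds, the two runs have stored the same scalars, and each pair $a^\pm$ of corresponding arrays satisfies
$$a^-=a^+\ \text{outside }R_k,\qquad a^-=Ta^+\ \text{outside }R_k'.\tag{7.11}$$

This holds for the inputs (7.8). The arrays $u_1$ and $\epsilon$ are $T$-invariant and $\zeta$ is supported on row $\ell$, so $z=Tz$ outside $R_0'$. The targets vanish outside $R_0$ and satisfy $t^-=Tt^+$.

We proceed by induction on the operations. Equal scalars lead to the same next operation. A pixelwise map preserves (7.11). A round replaces $k$ with $k+1$, since the filters commute with $T$ and reach at most one row away. For a global sum,
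$$\sum a^-=\sum_{R_k}Ta^++\sum_{R_k^c}a^+=\sum a^+.$$
The claim follows, so the two outputs coincide.

Only the row structure of the data and the filters was used, and the transfer of Section 4.3 preserves it. This completes the proof of Proposition 7.1. ∎

**7.5. Proof of Theorem 2.3.** The upper bound follows from Theorem 2.2, since $\log\kappa\le\Lambda/C_0$.

For the lower bound, let $\Lambda'=\min\{\log n,\sqrt\kappa\Lambda\}$. The hypotheses give $\Lambda'\ge C_0\log100$. If $C_0$ is large, we can choose $D\equiv2\pmod4$ and $\ell\ge1$ with
$$\frac{\Lambda'}{800}\le D\le\frac{\Lambda'}{400},\qquad \ell=\Big\lfloor\frac{\sqrt\kappa\,(\Lambda/\alpha+D)}{200}\Big\rfloor.$$
Then $\ell\le\kappa\Lambda/\alpha$. For finite $n$, the number of pixels is
$$4^{D+3}\ell\le64\,n^{1/200}\,\kappa\Lambda/\alpha\le n.$$
We also have $e^{-48\nu D}\ge\eta^{1/8}$ and $\rho^\alpha\ge\eta^{1/8}$. For large $C_0$, the denominator in (7.1) is at most $10^5(\kappa/\alpha)^7\Lambda^4\le\eta^{-1/2}$. Hence
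$$|G^+-G^-|\ge\eta^{3/4}>2\eta.$$

A method with fewer than $\ell/2$ rounds returns the same number on both problems, so its error exceeds $\eta$ on one of them. Therefore
$$\mathcal N(\eta,n)\ge\ell/2\ge c\sqrt\kappa\,(\Lambda/\alpha+\Lambda').$$

If $n=\infty$, we transfer both problems to $\mathbb Z_M\times\mathbb Z_{4\ell}$. By Lemma 4.2, the inequality $|G^+-G^-|>2\eta$ persists for large primes. This proves the statement about two-dimensional images. ∎
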